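# Worst-case number of local maxima and cost of optimizing channelized quadratic observers for three Gaussian classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A channelized quadratic observer reduces $M$ measurements to $L$ linear channels before classifying them. For two Gaussian classes with equal means, Kupinski and Clarkson showed that one eigenanalysis optimizes three figures of merit (FOMs): the Jeffreys divergence (J), the Bhattacharyya quantity G(0), and the area under the ROC curve (AUC). They also showed that J has at most $L+1$ local maxima, barring degeneracies. We study the worst case for three classes, with the FOM summed over pairs of classes. For each FOM and all $2\le L\le M/2$ we construct three zero-mean Gaussian classes with $(M/L)^{\Omega(L^2)}$ nondegenerate local maxima. All of these maxima can perform arbitrarily close to chance while a single channel separates one class almost perfectly from the other two. For J and G(0) we prove a matching upper bound $(M/L)^{O(L^2)}$, valid for any fixed number of Gaussian classes with arbitrary means. Under the exponential time hypothesis, for each sufficiently large fixed $L$, computing the optimal three-class value to inverse-polynomial accuracy takes time $M^{\Omega(L^2)}$. For J and G(0), time $M^{O(L^2)}$ suffices.

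## 1. INTRODUCTION

Many imaging tasks, such as telling tissue types apart by texture, involve classes that differ mainly in their covariance matrices. These matrices are usually too large to use directly, so the $M$-dimensional image $\mathbf g$ is first compressed to

$$\mathbf v=T\mathbf g, \tag{1}$$

where the rows of the $L\times M$ matrix $T$ are the channels. A channelized quadratic observer (CQO) applies the Gaussian likelihood rule to $\mathbf v$. Its performance depends only on the row space of $T$, which is a point of the Grassmannian $\mathrm{Gr}(L,M)$.

Kupinski and Clarkson [1] analyzed the choice of $T$ for two Gaussian classes with equal means and covariances $K_1,K_2$. The FOMs J, G(0), and AUC are all maximized by the $L$ eigenvectors of $K_2^{-1}K_1$ whose eigenvalues $\kappa$ give the largest values of $\kappa+\kappa^{-1}$. Barring degeneracies, J has at most $L+1$ local maxima, however large the image. They suggest restarting a gradient search to locate all of these maxima, and they propose extending the method to more than two classes.

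We show how much of this can survive the extension. Let $\mathcal N(L,M)$ be the largest possible number of nondegenerate local maxima for three Gaussian classes with equal means, when the FOM is summed over the three pairs. Our main result is that, for $2\le L\le M/2$,

$$(M/L)^{L^2/3000}\ \le\ \mathcal N(L,M)\ \le\ (M/L)^{108L^2}. \tag{2}$$

The lower bound holds for J, G(0), and AUC. The upper bound holds for J and G(0). For comparison, there are only $(M/L)^{\Theta(L)}$ ways to select $L$ of $M$ eigenvectors.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 shows that three covariance matrices can encode a system of inclusions between subspaces. Sections 5 and 6 prove the two sides of Eq. (2). Section 7 shows that, under the exponential time hypothesis (ETH), an exponent of order $L^2$ is also unavoidable in the running time of any algorithm that computes the optimal value to inverse-polynomial accuracy.

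## 2. RELATED WORK

### A. Two Classes

Eigenvector solutions for equal means go back to Kadota and Shepp [2]; see also [3]. Other divergences are treated in [4] and unequal means in [5]. The AUC result and the bound $L+1$ are from [1], which is the closest work to ours. Our construction starts from a fact established there: none of the three FOMs distinguishes an eigenvalue $\kappa$ from $1/\kappa$.

### B. Several Classes

Sums of pairwise dissimilarities between Gaussian classes have long been maximized numerically, in remote sensing [6], in speech recognition [7], and recently in supervised quadratic feature analysis [8]. Averaging pairwise AUCs follows Hand and Till [9]. We know of no earlier result that determines the worst-case growth of the number of local maxima for these objectives.

### C. Complexity of Subspace Optimization

Lai, Lim, and Ye [10] proved that maximizing a general quadratic function of a rank-$L$ projector is NP-hard, even for $L=1$. Their objectives depend on a growing number of quadratic forms. Ours depend on only $O(L^2)$ quadratic forms in the entries of $T$. Polynomial problems in a fixed number of quadratic forms can be solved in polynomial time, by work of Barvinok [11] and of Grigoriev and Pasechnik [12]. The question here is therefore the degree of the polynomial. Our upper bounds exploit the small number of forms, as those papers do. The lower bounds are the main contribution.

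### D. Algebraic Constructions

The systems of inclusions in Section 4 define quiver Grassmannians. Reineke [13] showed that every projective variety is a quiver Grassmannian, and Section 7 uses his encoding of a rank-one condition. Section 5 uses Strassen's degeneration of a matrix product into quadratically many independent scalar products [14].

## 3. FORMULATION OF THE PROBLEM

A dagger denotes the transpose, $\|\cdot\|$ the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the operator norm. For $V\in\mathrm{Gr}(L,M)$, the orthogonal projector onto $V$ is $P$, and $Q=I-P$. The distance between two subspaces is the Frobenius distance between their projectors.

Except in Section 6, there are three zero-mean Gaussian classes with positive definite covariances $K_1,K_2,K_3$. If the rows of $T$ form a basis of $V$, put

$$C_i=TK_iT^\dagger,\qquad Z_{ij}=\tfrac12\left(C_i^{-1}C_j+C_j^{-1}C_i\right). \tag{3}$$

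The eigenvalues of $Z_{ij}$ are $z_l=(\kappa_l+\kappa_l^{-1})/2\ge1$, where the $\kappa_l$ are the eigenvalues of $C_j^{-1}C_i$. The two-class FOMs are the following functions of these numbers [1,3]:

$$
\begin{aligned}
\psi_{\rm J}&=\sum_l(z_l-1),\qquad \psi_{\rm G(0)}=\sum_l\ln\frac{1+z_l}{2},\\
\psi_{\rm AUC}&=1-\frac1{2\pi}\int_{-\infty}^{\infty}\prod_l\left[1+\tfrac12(1+t^2)(z_l-1)\right]^{-1/2}\frac{dt}{1+t^2}.
\end{aligned}\tag{4}
$$

The last formula is Eq. (61) of [1] after a change of variable. Each $\psi$ is continuous and strictly increasing in each $z_l$. For any one of them, the three-class FOM is

$$F(V)=f(C_1,C_2,C_3)=\psi(Z_{12})+\psi(Z_{13})+\psi(Z_{23}). \tag{5}$$

**Optimization Problem.** Given $K_1,K_2,K_3$ and $L$, maximize $F$ over $\mathrm{Gr}(L,M)$.

A local maximum is *nondegenerate* if $F$ is smooth near it and the Hessian on the Grassmannian is negative definite. For a given FOM, $\mathcal N(L,M)$ is the supremum over covariance triples of the number of such maxima.

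## 4. NETWORKS OF SUBSPACES

A *network* consists of the following data:

- an orthogonal decomposition $\mathbb R^M=\bigoplus_aE_a$, in which each $E_a$ is a *source* ($\sigma_a=1$) or a *sink* ($\sigma_a=-1$);
- real weights $w_a$, distinct among the sources and distinct among the sinks;
- one linear map $A_{ba}:E_a\to E_b$, possibly zero, for each source $a$ and sink $b$.

A subspace is *graded* if it has the form $V=\bigoplus_aV_a$ with $V_a\subseteq E_a$. A *solution* is a graded subspace of dimension $L$ with $A_{ba}V_a\subseteq V_b$ for all $a,b$ and $\sum_aw_a\dim V_a=0$.

Let $\Gamma=\bigoplus\sigma_aI$ and $D=\bigoplus\sigma_aw_aI$, and let $A$ be the $M\times M$ matrix with blocks $A_{ba}$. We also allow a matrix $\Theta=\bigoplus\theta_aI$, which will be zero until Section 7. Call $V$ *split* if $\Gamma V=V$. For split $V$ and a constant $\nu\ge0$, define

$$R(V)=\|QDP\|^2+2\|QAP\|^2+\nu(\operatorname{tr}P\Gamma D)^2+\operatorname{tr}P\Theta. \tag{6}$$

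The first two terms vanish exactly when $V$ is graded and satisfies all the inclusions. The third vanishes at every solution.

With $H=D^2+2A^\dagger A+\Theta$, which commutes with $\Gamma$, we use the covariances

$$K_1=e^{s\Gamma}\left(I-\frac{\delta^2}{\mu}\Gamma H\right),\qquad K_2=I+\delta\left(\frac{D}{\sqrt\beta}+\frac{A+A^\dagger}{\sqrt\alpha}\right),\qquad K_3=e^{-s\Gamma}. \tag{7}$$

At $\delta=0$, the symmetry between $\kappa$ and $1/\kappa$ makes all split subspaces tie for the optimum. Class 2 lies midway between the others, so perturbing it has no effect to first order. The next result shows that $R$ breaks the tie at second order.

### Proposition 1

Fix one of the three FOMs, $L$, and $s>0$. There are constants $F_*$, $\nu\ge0$, and $\alpha,\beta,\mu,c,C,\delta_0>0$, depending only on these choices, with the following property. If $D,A,\Theta$ have operator norm at most one and $0<\delta\le\delta_0$, then the matrices in Eq. (7) are positive definite, and every split $V$ satisfies

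$$|F(V)-F_*+\delta^2R(V)|\le C\delta^3. \tag{8}$$

Moreover, for every $V\in\mathrm{Gr}(L,M)$ there is a split $V'\in\mathrm{Gr}(L,M)$ with

$$F(V)\le F(V')-c\|P-P'\|^2+C\delta^3. \tag{9}$$

These statements remain true if each $K_i$ is changed by a symmetric matrix of operator norm at most $\delta^3$.

### Proof

A *base point* is a triple $(e^{sS},I,e^{-sS})$, where $S$ is a symmetric $L\times L$ matrix with $S^2=I$. The base points form a compact set. Appendix A shows that $f$ is smooth near this set and has a constant value $F_*$ on it. It also shows that the gradients with respect to $C_1,C_2,C_3$ at a base point are

$$\nabla_1f=\mu Se^{-sS},\qquad\nabla_2f=0,\qquad\nabla_3f=-\mu Se^{sS}, \tag{10}$$

and that, for symmetric $X,Y$ with $SX=XS$ and $SY=-YS$,

$$f(e^{sS},I+X+Y,e^{-sS})=F_*+\beta\|X\|^2+\alpha\|Y\|^2-\beta\nu(\operatorname{tr}SX)^2+O(\|X+Y\|^3). \tag{11}$$

All estimates below concern $L\times L$ matrices, so their constants do not depend on $M$ or on the network. Positive definiteness is immediate for small $\delta$.

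Let $V$ be split and let $T$ have orthonormal rows. Then $S=T\Gamma T^\dagger$ satisfies $S^2=I$ and $T\Gamma=ST$. We have $C_3=e^{-sS}$ and $C_2=I+X+Y$, where

$$X=\delta\,TDT^\dagger/\sqrt\beta,\qquad Y=\delta\,T(A+A^\dagger)T^\dagger/\sqrt\alpha.$$

Here $X$ commutes with $S$ and $Y$ anticommutes with it. By Eq. (10), the perturbation of $C_1$ contributes $-\delta^2\operatorname{tr}PH+O(\delta^3)$. Hence

$$F(V)=F_*+\delta^2\left[\|PDP\|^2+2\|PAP\|^2-\nu(\operatorname{tr}P\Gamma D)^2-\operatorname{tr}PH\right]+O(\delta^3).$$

Since $\operatorname{tr}PH=\|DP\|^2+2\|AP\|^2+\operatorname{tr}P\Theta$, this is Eq. (8).

For general $V$, choose orthonormal channels $t_l$ with $T\Gamma T^\dagger=\operatorname{diag}(m_l)$. Put $S=\operatorname{diag}(\operatorname{sign}m_l)$, with $\operatorname{sign}0=1$, and put $\rho=\sum_l(1-|m_l|)$. The vectors

$$t_l'=\frac{t_l+S_{ll}\Gamma t_l}{\sqrt{2+2|m_l|}}$$

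are orthonormal eigenvectors of $\Gamma$. They form the rows of a matrix $T'$ and span a split subspace $V'$. Since $t_l^\dagger t_l'=\sqrt{(1+|m_l|)/2}$, we have $\|T-T'\|^2\le\rho$ and $\|P-P'\|^2\le4\rho$.

Let $\Lambda=S-\operatorname{diag}(m_l)$, so that $\operatorname{tr}S\Lambda=\rho$. The three differences $C_i(T)-C_i(T')$ are

$$-\Lambda\sinh s+O(\delta^2\sqrt\rho),\qquad O(\delta\sqrt\rho),\qquad\Lambda\sinh s.$$

Both triples are within $O(\delta+\rho)$ of the base point defined by $S$. For small $\delta$ and $\rho$, the mean value theorem, Eq. (10), and the inequality $\delta^2\sqrt\rho\le\delta\rho+\delta^3$ give

$$F(V)-F(V')=-\mu\rho\sinh2s+O(\rho^2+\delta\rho+\delta^3).$$

This proves Eq. (9) when $\rho\le\rho_0$, for a suitable constant $\rho_0>0$.

Now let $\rho\ge\rho_0$. At $\delta=0$ the $C_i$ are diagonal, with entries $\cosh s+m_l\sinh s$, $1$, and $\cosh s-m_l\sinh s$. Every $z_l$ is then at most its value at a base point, and strictly smaller if $|m_l|<1$. Compactness of the set of possible $(m_l)$ gives $F(V)\le F_*-c'$ with $c'>0$. By uniform continuity, $F(V)\le F_*-c'/2$ for small $\delta$. Equation (9) follows because $F(V')=F_*+O(\delta^2)$ and $\|P-P'\|^2\le2L$.

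Finally, a change of size $\delta^3$ in the $K_i$ changes $f$ by $O(\delta^3)$ near the base points. When $\rho\ge\rho_0$ it is covered by the same uniform continuity. ∎

We next turn isolated solutions into nondegenerate maxima.

### Proposition 2

Suppose that a network in $\mathbb R^m$ has $N$ isolated solutions of dimension $L$, and let $M>m$ and $\epsilon>0$. For each of the three FOMs there are $M\times M$ covariances for which $F$ has $N$ nondegenerate local maxima at which all three pairwise AUCs are below $\frac12+\epsilon$. We may also require either one of the following:

(a) $\|K_i-I\|_{\rm op}<\epsilon$ for $i=1,2,3$.

(b) None of these maxima is global, and a single channel separates class 2 from each of the other classes with AUC above $1-\epsilon$.

### Proof

Assume $\epsilon<1/5$. Set $\Theta=0$, and rescale $D$ and $A$ to have operator norm at most one, which does not change the solutions. Choose $s$ so small that $e^s-1<\epsilon$ and the pairwise AUCs at a base point are below $\frac12+\epsilon$. Fix a number $\kappa$, equal to one for (a) and large for (b).

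Dimensions of the $V_a$ are locally constant among graded subspaces. Each of the $N$ solutions is therefore an isolated zero of $R\ge0$ among split subspaces. Choose $r>0$ so that the closed balls of radius $2r$ about them are disjoint and contain no other zeros. By compactness, $R\ge\eta>0$ on the split subspaces at distance between $r/2$ and $2r$ from a center.

Let $V$ be at distance $r$ from a center. The subspace $V'$ in Eq. (9) either lies in this shell or satisfies $\|P-P'\|\ge r/2$. Thus

$$F(V)\le F_*-\min(\eta\delta^2,\,cr^2/4)+2C\delta^3.$$

The value at the center is at least $F_*-C\delta^3$. For small $\delta$, the maximum of $F$ on each ball of radius $r$ is therefore attained in the interior. This remains true after a sufficiently small change in $K_1$.

By taking $r$ and then $\delta$ small, we keep the channelized covariances (for orthonormal $T$) as close as we wish to base points throughout these balls. There $F$ is smooth, the AUC condition holds, $\nabla_1f$ is invertible, and

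$$\nabla_1f+\kappa\nabla_2f+\nabla_3f\ \text{ is negative definite}. \tag{12}$$

Indeed, by Eq. (10) this matrix equals $-2\mu\sinh(s)I$ at a base point.

The tangent vectors at $T$ are the $L\times m$ matrices $W$ with $WT^\dagger=0$, and the gradient of $F$ is $2\sum_i(\nabla_if)TK_i$. Adding $T^\dagger W+W^\dagger T$ to $K_1$ leaves the $C_i$ unchanged and adds $2(\nabla_1f)W$ to the gradient. The derivative of the gradient with respect to $K_1$ is thus surjective. By the parametric transversality theorem [15], almost every nearby $K_1$ makes all critical points in the open balls nondegenerate. This gives $N$ nondegenerate maxima in $\mathrm{Gr}(L,m)$.

Append $M-m$ coordinates, replacing the covariances by $K_1\oplus I$, $K_2\oplus\kappa I$, and $K_3\oplus I$. Nearby subspaces have channel matrices $[T,W]$, with $W$ now of size $L\times(M-m)$, and

$$F([T,W])=F(T)+\operatorname{tr}\left[W^\dagger(\nabla_1f+\kappa\nabla_2f+\nabla_3f)W\right]+O(\|W\|^4).$$

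By Eq. (12), the $N$ points remain nondegenerate maxima. For $\kappa=1$ we obtain (a).

For (b), use an appended coordinate as a channel. For this channel, and for any subspace containing it, $Z_{12}$ and $Z_{23}$ have the eigenvalue $(\kappa+\kappa^{-1})/2$. As $\kappa\to\infty$, the two corresponding AUCs tend to one, and J and G(0) tend to infinity. The values at the $N$ maxima stay near $F_*$, so (b) holds for large $\kappa$. ∎

## 5. LOWER BOUND ON THE NUMBER OF LOCAL MAXIMA

It remains to construct networks with many isolated solutions. We will make $n^2$ independent choices, each among $d$ alternatives, using $O(n)$ channels and $O(dn)$ measurements.

### Proposition 3

Let $2\le L\le M/2$. For each of J, G(0), and AUC, the conclusion of Proposition 2 holds with

$$N\ \ge\ \max\left\{\lfloor M/L\rfloor^{\lfloor L/19\rfloor^2},\ M^{1/3}\right\}\ \ge\ (M/L)^{L^2/3000}. \tag{13}$$

### Proof

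*A scalar system.* Let $d\ge2$ and $\varphi(t)=(t-1)\cdots(t-d)=\sum_l\varphi_lt^l$. Consider the equations

$$y_{l-1}-y_lx=\varphi_l,\qquad l=0,\dots,d, \tag{14}$$

in the unknowns $x,y_0,\dots,y_{d-1}$, with $y_{-1}=y_d=0$. They say that $(t-x)y(t)=\varphi(t)$, where $y(t)=\sum_ly_lt^l$, so there are $d$ real solutions. The Jacobian is nonsingular at each. To see this, suppose $(t-x)\dot y(t)-\dot x\,y(t)=0$. Setting $t=x$ gives $\dot x\varphi'(x)=0$, so $\dot x=0$ and then $\dot y=0$.

*A matrix system.* Let $i,j$ range over $0,\dots,n-1$ and $k$ over $0,\dots,2n-1$. The unknowns are a $2n\times n$ matrix $X$, with upper and lower halves $X',X''$, and $n\times2n$ matrices $Y_l=[Y_l',Y_l'']$ for $0\le l<d$. For small positive $\xi$ and $\tau$, define the constant matrices

$$U_{kj}=\xi^{(k-2j)^2},\qquad\Omega_{ij}=\xi^{2(i-j)^2},\qquad\Delta=\operatorname{diag}(\tau^{2i}).$$

With $Y_{-1}=Y_d=0$, impose

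$$X''=\tau\Delta X'\Delta^{-1},\qquad Y_l''=\tau\Delta^{-1}Y_l'\Delta, \tag{15}$$

$$Y_{l-1}U-Y_lX=\varphi_l\Omega,\qquad l=0,\dots,d. \tag{16}$$

Call $X_{i+j,j}$ and $(Y_l)_{i,i+j}$ the *band entries*. For $k<n$, Eq. (15) reads $X_{k+n,j}=\tau^{2(k-j)+1}X_{kj}$. Exactly one of these two entries is in the band: $X_{kj}$ if $k\ge j$, and $X_{k+n,j}$ otherwise. The same holds for $Y_l$, with rows and columns exchanged. Thus Eq. (15) says that each entry outside the band is a positive power of $\tau$ times a band entry. Equation (16) becomes a system of $(d+1)n^2$ equations in the $(d+1)n^2$ band entries, and it is polynomial in $\tau$.

Set $\tau=0$, so that the entries outside the band vanish, and write

$$X_{kj}=\xi^{(k-2j)^2}x(k,j),\qquad(Y_l)_{ik}=\xi^{(k-2i)^2}y_l(i,k).$$

We have $(k-2i)^2+(k-2j)^2=2(k-i-j)^2+2(i-j)^2$. Dividing entry $(i,j)$ of Eq. (16) by $\Omega_{ij}$ therefore gives

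$$\sum_k\xi^{2(k-i-j)^2}\left[y_{l-1}(i,k)-y_l(i,k)x(k,j)\right]=\varphi_l. \tag{17}$$

At $\xi=0$ only the term $k=i+j$ remains. The result is $n^2$ copies of Eq. (14) in disjoint sets of unknowns, with $d^{n^2}$ nonsingular real solutions. By the implicit function theorem, these persist for small $\xi>0$, and then, with $\xi$ fixed, for small $\tau>0$. Fix such values.

*The network.* Take two sources $E_1,E_3$ and two sinks $E_2,E_4$, containing subspaces of the following forms:

$$
\begin{aligned}
V_1&=\{(v,\hat Y_0v,\dots,\hat Y_{d-1}v):v\in\mathbb R^n\}\subset\mathbb R^{(d+1)n},\\
V_2&=\{(v,Y_0v,\dots,Y_{d-1}v):v\in\mathbb R^{2n}\}\subset\mathbb R^{(d+2)n},\\
V_3&=\{(v,Xv,B_0v,\dots,B_{d-2}v):v\in\mathbb R^n\}\subset\mathbb R^{(d+2)n},\\
V_4&=\{(v,\hat Xv):v\in\mathbb R^n\}\subset\mathbb R^{2n}.
\end{aligned}
$$

Here $\hat Y_l,B_l,\hat X$ are additional unknown $n\times n$ matrices. Each of these forms is an open coordinate chart of the corresponding Grassmannian.

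Write a point of $E_1$ as $(v,(y_l))$ and a point of $E_3$ as $(v,x,(b_l))$, with $x=(x',x'')$. Use the conventions $b_{-1}=0$ and $b_{d-1}=\Omega v$, and correspondingly $B_{-1}=0$ and $B_{d-1}=\Omega$. The table lists six linear maps, with $l$ running from $0$ to $d-1$.

| Map | Image of the point | Meaning of the inclusion |
|---|---|---|
| $E_1\to E_2$ | $((v,0),(y_l))$ | $Y_l'=\hat Y_l$ |
| $E_1\to E_2$ | $((0,\Delta^{-1}v),(\tau\Delta^{-1}y_l))$ | $Y_l''=\tau\Delta^{-1}\hat Y_l\Delta$ |
| $E_3\to E_4$ | $(v,x')$ | $\hat X=X'$ |
| $E_3\to E_4$ | $(\tau\Delta^{-1}v,\Delta^{-1}x'')$ | $X''=\tau\Delta\hat X\Delta^{-1}$ |
| $E_3\to E_2$ | $(Uv,(b_l))$ | $Y_lU=B_l$ |
| $E_3\to E_2$ | $(x,(b_{l-1}-\varphi_l\Omega v))$ | $Y_lX=B_{l-1}-\varphi_l\Omega$ |

These inclusions determine the additional unknowns and are equivalent to Eqs. (15) and (16).

A network allows only one map for each source and sink. We therefore replace each source by two copies, which carry one map from each parallel pair. We also add a third copy, as a sink, receiving the identity map from both. Subspaces of dimension $n$ in the three copies must then coincide. The total subspace dimension is now $9n$, and the total ambient dimension is $(7d+13)n$.

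If $L>9n$, add a sink of dimension $L-9n$ with no maps, and include all of it in $V$. Choose distinct weights, and shift them by a common constant so that $\sum_aw_a\dim V_a=0$. Nearby solutions have the same dimensions $\dim V_a$ and lie in the same charts. The network therefore has at least $d^{n^2}$ isolated solutions, in ambient dimension $m=L+(7d+4)n$.

For $L\ge19$, take $n=\lfloor L/19\rfloor$ and $d=\lfloor M/L\rfloor$. Then $M-L\ge19(d-1)n>(7d+4)n$, so $m<M$ and Proposition 2 applies.

*Small $L$.* For any $L\ge2$, let $h=\lfloor(M-L)/2\rfloor$. Take one-dimensional sources with weights $\pm1,\dots,\pm h$, a one-dimensional sink with weight $1$, and a sink of dimension $L-2$ with weight $0$. Let all maps be zero. The ambient dimension is less than $M$. The last sink together with any two lines of opposite weights is an isolated solution. The number of these is $h+1\ge\max(2,M/4)\ge M^{1/3}$.

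The second inequality in Eq. (13) follows from the term $M^{1/3}$ when $L\le18$. For $L\ge19$ it follows from $\lfloor L/19\rfloor\ge L/38$ and $\lfloor M/L\rfloor\ge(M/L)^{1/2}$. ∎

## 6. UPPER BOUND FOR J AND G(0)

We now allow $p\ge2$ Gaussian classes with arbitrary means $\bar{\mathbf g}_i$, and sum the FOM over all pairs. With $u=T\bar{\mathbf g}_i-T\bar{\mathbf g}_j$, the contributions of the pair $(i,j)$ to J and G(0) are, respectively [3],

$$
\begin{aligned}
&\operatorname{tr}Z_{ij}-L+\tfrac12u^\dagger(C_i^{-1}+C_j^{-1})u,\\
&2\ln\det\tfrac12(C_i+C_j)-\ln\det C_i-\ln\det C_j+u^\dagger(C_i+C_j)^{-1}u.
\end{aligned}\tag{18}
$$

### Proposition 4

For $p$ Gaussian classes with arbitrary means and positive definite covariances, the summed J and G(0) each have at most $(22M/L)^{2p^2L^2}$ nondegenerate critical points on $\mathrm{Gr}(L,M)$.

### Proof

Take any finite set of such points. After a generic change of coordinates, they all lie in the chart $T=[I,X]$, which has $n=L(M-L)$ coordinates.

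Introduce auxiliary unknowns for the entries of $T\bar{\mathbf g}_i$, $C_i$, $C_i^{-1}$, and $(C_i+C_j)^{-1}$. Their number $m$ satisfies $L^2\le m\le2p^2L^2$. They are defined by $m$ polynomial equations, each of degree at most two in $X$ and at most two in the auxiliary unknowns.

The derivatives of Eq. (18) with respect to $C_i$ and $T\bar{\mathbf g}_i$ have degree at most four in the auxiliary unknowns. By the chain rule, the $n$ critical-point equations have degree at most one in $X$ and at most four in those unknowns.

A nondegenerate critical point gives an isolated complex solution of the combined system. Indeed, the auxiliary unknowns are rational functions of $X$, and the gradient has a nonsingular Jacobian there. The two-homogeneous Bézout theorem [16] bounds the number of isolated solutions by the coefficient of $x^ny^m$ in $(x+4y)^n(2x+2y)^m$. This is at most the corresponding coefficient in $2^m(x+4y)^{n+m}$, which is

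$$8^m\binom{n+m}{m}\le\left[8e\left(1+\frac nm\right)\right]^m\le(22M/L)^{2p^2L^2}.\qquad∎$$

For $M\ge2L$ we have $22\le(M/L)^5$. Taking $p=3$ completes the proof of Eq. (2). For J and G(0), neither unequal means nor a fixed number of further classes changes the order of the exponent.

## 7. COST OF GLOBAL OPTIMIZATION

A large number of local maxima does not by itself exclude a fast algorithm. To exclude one we assume ETH, which states that for some $\epsilon>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\epsilon n})$.

ETH implies that, for some $\gamma>0$, 3-colorability of $n$-vertex graphs cannot be decided in time $O(3^{\gamma n})$ [17]. Consequently, for each sufficiently large fixed $k$, the existence of a $k$-clique in an $N$-vertex graph cannot be decided in time $O(N^{\gamma k})$; compare [18]. The standard reduction divides the $n$ vertices into $k$ nearly equal groups, lists the proper colorings of each group, and joins compatible colorings of different groups. This gives $N\le k3^{\lceil n/k\rceil}$.

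### Proposition 5

Assume ETH. There are absolute constants $c_0>0$ and $L_0$ such that, for each fixed $L\ge L_0$ and each of J, G(0), and AUC, no algorithm computes the maximum of the three-class FOM to additive error $M^{-19}$ in time $O(M^{c_0L^2})$. This holds even for zero-mean classes whose covariances have $O(\log M)$-bit entries and eigenvalues in $[1/3,3]$.

### Proof

Implied constants may depend on $L$, but not on the graph. Put $L_1=\lfloor(L-1)/2\rfloor$, $L_2=L-L_1$, and $k=(L_1-1)(L_2-1)-1$. For large $L$ we have $L_1<L_2<2L_1$ and $k\ge L^2/5$. Consider a graph on $\{1,\dots,N\}$, which we may assume has no isolated vertices.

*The network.* Let $\mathcal I$ be the set of tuples $(i,j,r,r')$ with $1\le i<j\le k$ and $r,r'$ adjacent. Consider symmetric arrays $y=(y_{ij})_{0\le i,j\le k}$ with entries in $\mathbb R^{\mathcal I}$, and write $\bar y=\sum_iy_{ii}$. Let $E$ be the linear space of arrays satisfying two conditions:

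1. For each $e=(i,j,r,r')\in\mathcal I$, we have $y_{ii}(e)=\frac r{kN}\bar y(e)$ and $y_{jj}(e)=\frac{r'}{kN}\bar y(e)$.
2. The sum $\sum_{r,r'}\bar y(i,j,r,r')$ is the same for all $1\le i<j\le k$.

Let $E'=(\mathbb R^{\mathcal I})^{k+1}$, and let $\pi_i:E\to E'$ extract row $i$.

Use $L_1$ copies of $E$. One is a sink, and it receives identity maps from the other $L_1-1$, which are sources. Use $L_2$ copies of $E'$. One is a source, and it sends identity maps to the other $L_2-1$, which are sinks. Assign $\pi_0,\dots,\pi_k$ to the $k+1$ pairs consisting of a source copy of $E$ and a sink copy of $E'$. The ambient dimension satisfies $N\le M=O(N^2)$.

Give the $L$ spaces the weights $a-(L+1)/2$ for $a=1,\dots,L$, and divide all weights and maps by $L$. With $\Pi_a$ the projector onto $E_a$, put

$$\Theta=\theta\sum_{\text{identity maps }a\to b}(\Pi_b-\Pi_a),\qquad\theta=\theta_0N^{-6}, \tag{19}$$

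where $\theta_0>0$ is a small constant depending on $L$. Then $D,A,\Theta$ have operator norm at most one.

*A clique gives $R=0$.* Suppose $r_1,\dots,r_k$ is a clique. Put $u_i=\sqrt{r_i/(kN)}$ for $i\ge1$, and choose $u_0$ so that $\|u\|=1$. Let $\hat y$ be the indicator of the tuples $(i,j,r_i,r_j)$. The array $y_{ij}=u_iu_j\hat y$ lies in $E$, and all its rows are multiples of $q=(u_j\hat y)_j$. Take the line through $y$ in every copy of $E$ and the line through $q$ in every copy of $E'$. This is a solution with $R=0$.

*Small $R$ gives a clique.* Suppose a split $V$ has $R(V)<\theta/2$, and put $\eta=\sqrt\theta$. Since $|\operatorname{tr}P\Theta|=O(\theta)$, both $\|QDP\|$ and $\|QAP\|$ are $O(\eta)$.

The weights are separated by $1/L$, the projector $P$ commutes with $\Gamma$, and $\|PD-DP\|^2=2\|QDP\|^2$. Hence $P$ is within $O(\eta)$ of its block-diagonal part. Rounding the eigenvalues of that part to zero or one gives a projector nearest to it. We obtain a graded subspace $\bigoplus V_a$ of dimension $L$, with projector $\tilde P=\bigoplus P_a$, such that

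$$\|P-\tilde P\|=O(\eta),\qquad\|(I-P_b)A_{ba}P_a\|=O(\eta). \tag{20}$$

For small $\theta_0$, this forces $\dim V_a\le\dim V_b$ along every identity map. A strict inequality would give $R(V)\ge\operatorname{tr}P\Theta\ge\theta(1-O(\eta))>\theta/2$. Thus the subspaces in all copies of $E$ have one dimension $d_1$, and those in all copies of $E'$ have one dimension $d_2$. We have $L_1d_1+L_2d_2=L_1+L_2$, and neither of $L_1,L_2$ divides the other. Therefore $d_1=d_2=1$.

By Eq. (20), the lines in the copies of $E$ agree to within $O(\eta)$, as do those in the copies of $E'$. There are therefore unit vectors $y\in E$, $q\in E'$, and $u\in\mathbb R^{k+1}$ with $y_{ij}=u_iq_j+O(\eta)$. Symmetry gives $u_iq_j=u_jq_i+O(\eta)$. Multiplying by $u_i$ and summing over $i$ gives $q_j=u_j\bar y+O(\eta)$. Hence

$$y_{ij}=u_iu_j\bar y+O(\eta),\qquad\|\bar y\|=1+O(\eta). \tag{21}$$

For $1\le i\le k$, choose the vertex $r_i$ with $r_i/(kN)$ nearest to $u_i^2$. Every other vertex $r$ has $|u_i^2-r/(kN)|\ge1/(2kN)$. Condition 1 and Eq. (21) now give $\bar y(i,j,r,r')=O(N\eta)$ whenever $(r,r')\ne(r_i,r_j)$. The absolute values of all these entries sum to $O(N^3\eta)=O(\sqrt{\theta_0})$, which we make less than $1/(8k)$.

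At most one entry remains for each pair $(i,j)$. Since $\|\bar y\|$ is close to one, some remaining entry has absolute value at least $1/(2k)$. The common sum in Condition 2 therefore has absolute value greater than $1/(4k)$. It follows that every pair $(i,j)$ has a remaining entry, that is, $(i,j,r_i,r_j)\in\mathcal I$. So $r_1,\dots,r_k$ is a clique.

*The gap.* Apply Proposition 1 with $s=\ln2$. Take $\delta$ to be a small constant multiple of $\theta$, so that $\delta\le\delta_0$, $C\delta\le\theta/12$, and the covariance eigenvalues lie in $[1/3,3]$. Equations (8) and (9) give

$$
\begin{aligned}
\max F&\ge F_*-\delta^2\theta/12&&\text{if there is a $k$-clique},\\
\max F&\le F_*-\delta^2\theta/3&&\text{otherwise}.
\end{aligned}\tag{22}
$$

The gap is a constant multiple of $N^{-18}$, which exceeds $4M^{-19}$ for large $N$.

Proposition 1 permits rounding the entries of the $K_i$ to $O(\log M)$ bits. The rounded entries can be computed in time polynomial in $N$, with an exponent independent of $L$. This requires only an orthonormal basis for $E$, which is defined by rational linear equations, and the explicit constants in Appendix A. The value $F_*$ is obtained by running the supposed algorithm on the $M\times M$ triple $(2I,I,I/2)$.

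An algorithm with running time $O(M^{c_0L^2})$ would thus decide $k$-clique in time $O(N^{10c_0k})$, plus the time for the reduction. For $c_0=\gamma/10$ and large $L$, this contradicts ETH. ∎

The matching upper bound is a direct application of [12].

### Proposition 6

For J and G(0), and three zero-mean classes whose covariances have rational entries of at most $\ell$ bits, $\max F$ can be computed to error $2^{-\ell}$ in time $M^{O(L^2)}\ell^{O(1)}$.

### Proof

Let $\mathcal Q:\mathbb R^n\to\mathbb R^k$ have components of degree at most two, and let $\mathcal P$ be a polynomial of degree $d$, all with integer coefficients. By [12, Theorem 1.2 and Corollary 1.6], one can decide whether $\mathcal P\circ\mathcal Q$ has a real zero in $(dn)^{O(k)}$ arithmetic operations. The integers involved have length at most $(dn)^{O(k)}$ times the input bit size.

The quantity $F$ for J, or $e^F$ for G(0), is a ratio $p_1/p_2$ of polynomials of degree $O(L)$ in the entries of the $C_i$, with $p_2=\prod_i(\det C_i)^2$. It reaches a rational threshold $t$ exactly when

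$$\|TT^\dagger-I\|^2+(p_1-tp_2-x^2)^2=0$$

has a real solution $(T,x)$. After clearing denominators, this has the required form with $n=LM+1$, $k=4L^2+1$, and $d=O(L)$. The ratio is bounded by an exponential of a polynomial in $M$ and $\ell$, so polynomially many bisection steps suffice. ∎

## 8. CONCLUSIONS

The two-class bound of $L+1$ local maxima in [1] has no three-class counterpart that is independent of image size or polynomial in $L$. For J and G(0), with $2\le L\le M/2$, the worst case is $(M/L)^{\Theta(L^2)}$. It is already reached by three zero-mean classes whose covariances are arbitrarily close to the identity. Under ETH, for large fixed $L$, the cost of computing the optimal value of either FOM to inverse-polynomial accuracy is $M^{\Theta(L^2)}$.

For the AUC we have proved both lower bounds, but not the matching upper bounds. We have not optimized the constants in the exponents. The maxima we construct persist under small changes in the covariances, but they are shallow, and we do not estimate their basins of attraction. How many local maxima occur for realistic image ensembles remains open.

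## APPENDIX A: DERIVATIVES AT A BASE POINT

For $z>1$, each FOM in Eq. (4) is smooth near $Z=zI$, and

$$\psi(zI+W)=\psi(zI)+a_1\operatorname{tr}W+\tfrac12a_2\operatorname{tr}W^2-\tfrac12a_3(\operatorname{tr}W)^2+O(\|W\|^3). \tag{A1}$$

We first verify this, together with the inequalities

$$a_1>0,\qquad a_3\ge0,\qquad\beta:=za_1+(z^2-1)a_2>0. \tag{A2}$$

For J, we have $a_1=1$, $a_2=a_3=0$, and $\beta=z$.

For G(0), we have $a_1=(1+z)^{-1}$, $a_2=-(1+z)^{-2}$, $a_3=0$, and $\beta=(1+z)^{-1}$.

For the AUC, put $u=1+t^2$, $g=1+u(z-1)/2$, and $h=u/(4g)$, and write

$$\langle\,\cdot\,\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}(\,\cdot\,)\,g^{-L/2}\frac{dt}{u}.$$

Then $\psi(zI+W)=1-\langle\det(I+2hW)^{-1/2}\rangle$. Since $h$ is bounded in $t$, this is analytic near $W=0$. Expanding the determinant gives

$$a_1=\langle h\rangle,\qquad a_2=-2\langle h^2\rangle,\qquad a_3=\langle h^2\rangle.$$

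Substitute $t=\sqrt{(z+1)/(z-1)}\tan\phi$. Then $g=\frac12(z+1)\sec^2\phi$ and $z-2h(z^2-1)=\cos2\phi$. With all integrals over $(-\pi/2,\pi/2)$, we obtain

$$a_1=\frac{[2/(z+1)]^{L/2}}{4\pi\sqrt{z^2-1}}\int\cos^L\phi\,d\phi,\qquad\beta=a_1\frac{\int\cos^L\phi\cos2\phi\,d\phi}{\int\cos^L\phi\,d\phi}=\frac{L}{L+2}\,a_1. \tag{A3}$$

This proves Eq. (A2) in all three cases.

At a base point, $Z_{12}=Z_{23}=(\cosh s)I$ and $Z_{13}=(\cosh2s)I$. Thus $f$ is smooth nearby, and its value $F_*$ is independent of $S$. From now on take $z=\cosh s$, and let $a_1'$ be the value of $a_1$ at $\cosh2s$.

The gradient of $\operatorname{tr}Z_{ij}$ with respect to $C_i$ is $\frac12(C_j^{-1}-C_i^{-1}C_jC_i^{-1})$. For $i=1$, this equals $Se^{-sS}\sinh s$ when $j=2$, and $Se^{-sS}\sinh2s$ when $j=3$. The case $i=3$ follows by replacing $S$ with $-S$. For $i=2$, the two contributions are $-S\sinh s$ and $S\sinh s$, which cancel. This gives Eq. (10), with

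$$\mu=a_1\sinh s+a_1'\sinh2s>0. \tag{A4}$$

Finally, let $C_2=I+X+Y$, with $X,Y$ as in Eq. (11). Since $e^{-sS}Y=Ye^{sS}$,

$$
\begin{aligned}
Z_{12}&=zI-SX\sinh s+\tfrac12(X+Y)^2e^{sS}+O(\|X+Y\|^3),\\
Z_{23}&=zI+SX\sinh s+\tfrac12(X+Y)^2e^{-sS}+O(\|X+Y\|^3).
\end{aligned}\tag{A5}
$$

Insert these in Eq. (A1) and add, using $\operatorname{tr}XY=0$. The linear terms cancel, and the quadratic terms are

$$za_1\left(\|X\|^2+\|Y\|^2\right)+(z^2-1)\left[a_2\|X\|^2-a_3(\operatorname{tr}SX)^2\right].$$

This is Eq. (11), with $\alpha=za_1$ and $\nu=(z^2-1)a_3/\beta$.
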